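\documentclass[onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\NF}{NF}
\newcommand{\I}{\mathds{1}}
\newcommand{\dR}{\mathds{R}}
\newcommand{\dC}{\mathds{C}}
\newcommand{\dF}{\mathds{F}}
\newcommand{\E}{\mathds{E}}
\newcommand{\pE}{\widetilde{\mathds{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Limits of Semidefinite Hierarchies for Rank-Constrained Optimization}
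\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rank constraint in a semidefinite program can be imposed by asking for a
symmetric state on many copies of a purification. We study how much of the
constraint $N$ copies can detect. Take any instance on $n\times n$ matrices and
enlarge its feasible subspace by a small fraction of random directions. We prove
that level $N$, with all partial-transpose conditions included, then reaches the
value of any given well-conditioned feasible state, even if the rank bound is
only polynomial in $N$ and $\log n$. For a random subspace of dimension $D$
through the identity, this leads to the exact exponent: every level from four to
$n^{o(1)}$ certifies the rank $\min\{n,(n^2/D)^{3/2}\}$ up to a factor
$n^{o(1)}$, although the true minimum rank is of order $n$. For tomography of
well-conditioned states with rank proportional to $n$, polynomially many levels
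do not move the known phase transition of the plain semidefinite program. We
also obtain a limit on certifying the Schmidt rank of random subspaces.
\end{abstract}

\maketitle

\section{Introduction}

Many certification tasks ask for a proof that no matrix of low rank meets a
given list of linear conditions. Examples are lower bounds on the dimension of
entanglement and uniqueness guarantees in compressed sensing tomography
\cite{Gross}. Dropping the rank bound leaves a semidefinite program (SDP), which
is tractable but ignores the very quantity of interest.

Yu, Simnacher, Nguyen, and G\"uhne \cite{YSNG} showed how to restore the rank
bound step by step. They purify the matrix with an ancilla whose dimension is the
rank bound $k$, and they apply symmetric extensions \cite{DPS} to $N$ copies of
the purification. The resulting SDPs converge to the true optimum. With partial
transposes included, two copies already depend on $k$ however large $k$ is, and
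they were often exact in the reported computations. One may therefore hope that
a few copies can certify ranks that grow in proportion to the size $n$ of the
matrices.

Existing results leave this hope open. Worst-case lower bounds are known for
separability \cite{HNW}, and sum-of-squares (SOS) proofs of linear-algebraic
principles are studied in Ref.~\cite{KY}. For random quadratic equations, which
correspond to $k=1$, Hsieh and Kothari \cite{HK} proved that degree-four SOS
fails with $n^2/\mathrm{polylog}\,n$ equations. They also proved that a bounded
degree succeeds once the number of equations is of order $n^2$. Likewise, for any
fixed $k$, a bounded level of a linear hierarchy excludes Schmidt rank $k$ from a
generic subspace of proportional dimension \cite{JLV,DJL}. In the regime of order
$n^2$ constraints, the known results are thus positive, and any obstruction has
to come from the growth of the rank.

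Here we find such an obstruction, and it applies to arbitrary instances. After a
small fraction of random directions is added to the feasible subspace, level $N$
no longer detects rank bounds above $\mathrm{poly}(N,\log n)$ at well-conditioned
states. Our feasible points come from pseudo-calibration, introduced by Barak
\emph{et al.}~\cite{BHK}. The closest earlier use of this method concerns Boolean
vectors in random subspaces \cite{MRX,GJJPR}. Positivity is usually proved by
expanding in graph matrices \cite{BHK,GJJPR,PR}. We keep the idea of a triangular
factorization from Refs.~\cite{BHK,PR}, but obtain it from an operator identity
and a weighted norm estimate.

We then treat three examples. For the minimum rank in a random subspace, we give
a four-copy certificate that matches the obstruction, so the hierarchy saturates
at level four. For tomography, we show that the phase transition curve of
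Refs.~\cite{DGM,ALMT} is the same at all levels up to a power of $n$. For random
entangled subspaces of proportional dimension, a fixed level certifies only a
polylogarithmic Schmidt rank.

Section~\ref{sec:main} recalls the hierarchy, states the main theorem, and
explains the idea of its proof. Section~\ref{sec:examples} contains the
examples, and Sec.~\ref{sec:conclusion} lists open problems. The detailed proofs
are in the appendices.

\section{Rank constraints and random directions}\label{sec:main}

\subsection{The hierarchy}

Let $\dF=\dR$ or $\dC$, and let $\cE$ be the real space of self-adjoint
$n\times n$ matrices over $\dF$, with $\ip{A}{B}=\Tr(AB)$ and $\nu=\dim\cE$. The
traceless matrices form the subspace $\cE_0$. Gaussian matrices are standard with
respect to this inner product. We write $\abs{\cdot}$ for the Euclidean or
Hilbert--Schmidt norm and $\norm{\cdot}_\infty$ for the operator norm. ``With high
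probability'' means with probability tending to one as $n\to\infty$.

On states, affine constraints can be made homogeneous. A rank-constrained SDP
therefore has the form
\begin{equation}
  \xi=\max\big\{\Tr(X\rho)\;\big|\;\rho\in\cL,\ \Tr\rho=1,\ \rho\ge0,\
  \rank\rho\le k\big\}
  \label{eq:problem}
\end{equation}
with a linear subspace $\cL\subset\cE$. Level $N$ of the hierarchy of
Ref.~\cite{YSNG} maximizes $\Tr[(X\otimes\I)\Phi]$ over states $\Phi$ on the
symmetric subspace of $(\dF^n\otimes\dF^k)^{\otimes N}$, subject to
\begin{equation}
  \Tr_1[(A\otimes\I)\Phi]=0\quad\text{for all }A\perp\cL.
  \label{eq:level}
\end{equation}
Here $X$ and $A$ act on the factor $\dF^n$ of the first copy, and $\Tr_1$ removes
that copy. For $\dF=\dR$, the state must be invariant under partial
transposition of copies. For $\dF=\dC$, we use the stronger version of the
hierarchy, in which all these partial transposes must be positive. We call the
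optimal value $\xi_N$. It is nonincreasing in $N$, and $\xi_1$ is the value
without the rank bound.

A \emph{pseudo-expectation} of degree $2N$ is a linear functional $\pE$ on real
polynomials of degree at most $2N$ that is nonnegative on squares. Let
$x\in\dF^{n\times k}$ depend linearly on the variables and put $\rho=xx^\dagger$.
Suppose that $\pE[\Tr(A\rho)f]=0$ whenever $A\perp\cL$ and $\deg f\le2N-2$. Then
\begin{equation}
  \Phi=\pE\big[(\lvert x\rangle\langle x\rvert)^{\otimes N}\big]
  \big/\,\pE\big[(\Tr\rho)^N\big]
  \label{eq:Phi}
\end{equation}
is feasible at level $N$, provided that the denominator is positive. Indeed, the
expectation of any partial transpose of the numerator in any vector has the form
$\pE\abs{f}^2$ with $\deg f=N$.

\subsection{Perturbation by random directions}

Our main result is the following; see Appendices~\ref{app:planted} and
\ref{app:main} for the proof.

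\begin{theorem}\label{thm:main}
  There is an absolute constant $C$ with the following property. Let $\rho_0>0$
  be a state with condition number $\kappa$, and let $\norm{X}_\infty\le1$. Let
  $B_1,\dots,B_D\in\cE$ be independent Gaussian matrices, where $D\le n^2$, and
  suppose that
  \begin{equation}
    n\ge k\ge\kappa^2\,(n^2/D)^{5/2}\,(N\log n)^C.
    \label{eq:hyp}
  \end{equation}
  Then, with high probability, for every
  $\cL\supset\spn\{\rho_0,B_1,\dots,B_D\}$ level $N$ is feasible and
  \begin{equation}
    \xi_N\ge\Tr(X\rho_0)-o(1).
  \end{equation}
  For $\rho_0=\I/n$, it suffices that $n\ge k\ge(n^2/D)^{3/2}(N\log n)^C$. The
  probability and the error term are uniform in all parameters.
\end{theorem}

Nothing is assumed about the original constraints, except that $\rho_0$
satisfies them. The theorem can thus be read as a smoothed analysis of the
hierarchy. For instance, let $\kappa$ be bounded and let $k$ be a power of $n$.
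Then a polynomially small fraction of random directions hides the rank bound
from polynomially many levels.

\subsection{Idea of the proof}

Take $\rho_0=\I/n$ and let $Z$ be a Gaussian $n\times r$ matrix with $r\le k$.
The centered Wishart matrix $b=(ZZ^T-r\I)/\sqrt{2r}$ has the same covariance as
$B(u)=\sum_ju_jB_j$ for a unit vector $u$. We construct a pseudo-expectation in
$(u,Z)$ that obeys $b=B(u)$. This equation typically has no solution, since the
two sides have very different spectra.

In low degree, the entries of $b$ are algebraically independent. They can
therefore be eliminated, so that the equation holds exactly and only positivity
remains to be shown. To show it, we allow the test polynomials to depend on $B$
as well, and we compare the product measure with a measure in which the equation
is planted. The two are related by an explicit operator. It is far from the
identity in $L^2$, but close to it once degrees are suitably weighted. This
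yields a basis in which the moment matrix is close to the identity on all tests
of low degree in $B$. The powers of the moment matrix are themselves such tests,
so positivity follows for most individual $B$.

\section{Examples}\label{sec:examples}

\subsection{Minimum rank in a random subspace}

Let $\cL=\spn\{\I,B_1,\dots,B_D\}$. Equivalently, $\nu-1-D$ random traceless
observables are required to have expectation zero. Let $k_N$ be the smallest $k$
for which level $N$ is feasible. This is the lower bound on the rank that $N$
copies certify. We determine it as follows; see Appendix~\ref{app:rank}.

\begin{theorem}\label{thm:rank}
  Let $1\le D\le\nu/2$ and $4\le N\le\sqrt n$. Almost surely, every state in
  $\cL$ has rank at least $n(1-\sqrt{D/\nu})$. With high probability,
  \begin{equation}
    c\,\min\Big\{n,\ \frac{(n^2/D)^{3/2}}{\log n}\Big\}\le k_4\le k_N
    \le\Big(\frac{n^2}{D}\Big)^{3/2}(N\log n)^C
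    \qquad\text{and}\qquad k_N\ge\frac{\sqrt N}{\log n},
  \end{equation}
  where $c,C>0$ are absolute constants.
\end{theorem}

Four copies therefore recover the true rank, up to a logarithm, as long as
$D\le n^{4/3}$. Beyond this point the certified rank decays as $(n^2/D)^{3/2}$,
and no level $N=n^{o(1)}$ changes the exponent. For $D$ proportional to $n^2$,
the certified rank lies between two powers of $N$, up to logarithms, whereas the
true rank is proportional to $n$.

\subsection{Compressed sensing tomography}

Suppose that the values $\Tr(A_i\rho_*)$ of $m$ independent Gaussian observables
are known for a state $\rho_*$ of rank $k=\lfloor\delta n\rfloor$. By counting
dimensions, a fraction $m/\nu$ slightly above $\delta(2-\delta)$ determines
$\rho_*$ among the states of rank at most $k$. The SDP without the rank bound
needs the strictly larger fraction \cite{DGM,ALMT}
\begin{equation}
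  \mu(\delta)=\min_{\vartheta\ge0}\Big\{\delta(2-\delta)+\delta\vartheta^2
  +(1-\delta)\int_{-2}^2\big(\sqrt{1-\delta}\,y-\vartheta\big)_+^2
  \frac{\sqrt{4-y^2}}{2\pi}\,\mathrm{d}y\Big\}.
\end{equation}
Estimation from incomplete data is the first application proposed in
Ref.~\cite{YSNG}, so it is natural to ask whether the hierarchy narrows this gap.
It does not; see Appendix~\ref{app:tomo}.

\begin{theorem}\label{thm:tomo}
  Fix $\delta\in(0,1)$ and $\gamma>0$, and assume that the nonzero eigenvalues of
  $\rho_*$ differ by at most a fixed factor. In Eq.~\eqref{eq:problem}, impose
  the measured values and let $X$ be the projector onto $\ker\rho_*$. The
  following hold with high probability.

  (i) If $m\ge[\mu(\delta)+\gamma]\nu$, then $\rho_*$ is the only state
  consistent with the data, and $\xi_1=0$.

  (ii) If $m\le[\mu(\delta)-\gamma]\nu$, then $\xi_N\ge c'$ for all $N\le n^c$.
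  Here $c>0$ is absolute and $c'>0$ does not depend on $n$.
\end{theorem}

Below the curve, the hierarchy cannot even exclude that a constant part of the
state lies outside the support of $\rho_*$. This is a statement about
certificates. It does not rule out algorithms that find $\rho_*$ without proving
its uniqueness.

\subsection{Schmidt rank of entangled subspaces}

Identify $\dC^n\otimes\dC^n$ with the $n\times n$ matrices, and let $\cS$ be a
uniformly random subspace of dimension $D\le n^2/2$. Almost surely, all its
nonzero vectors have Schmidt rank at least $n-\sqrt D$ \cite{CMW}. Following
Sec.~IV of Ref.~\cite{YSNG}, consider $2n\times2n$ states $\rho$ of rank at most
$k$ whose off-diagonal block $\Psi$ lies in $\cS$, and maximize $\abs{\Psi}^2$.
A level $N\ge2$ excludes Schmidt rank $k$ if its optimal value is zero.

\begin{corollary}
  With high probability, level $N$ does not exclude Schmidt rank $k$ from $\cS$
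  if $n\ge k\ge(n^2/D)^{3/2}(N\log n)^C$, where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
  Apply Theorem~\ref{thm:main} in dimension $2n$ to
  $\spn\{\I,B_1,\dots,B_D\}$. The off-diagonal blocks of the $B_j$ span a
  uniformly random $\cS$. They are linearly independent, so the traceless part
  $H$ of $\rho$ is a linear function of $\Psi$. Hence a positive multiple of
  $\abs{\Psi}^2$ exceeds $\abs{H}^2$ by a sum of squares. By
  Eq.~\eqref{eq:sos} below, the feasible point assigns to $\abs{H}^2$ at least
  the value $1/k-1/(2n)>0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a small fraction of random directions hides large rank bounds
from the hierarchy of Ref.~\cite{YSNG}. On random subspaces, four copies give a
polynomially large certified rank, and further copies add only a factor
polynomial in $N\log n$. In tomography at proportional rank, polynomially many
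copies have the same threshold as one.

Several questions remain. First, the exponent $C$ is large and we have not
optimized it. Theorem~\ref{thm:rank} leaves open whether $k_N$ grows as $\sqrt N$
when $D$ is proportional to $n^2$. Second, the factor $\log n$ prevents us from
treating bounded ranks. Third, our proof uses Gaussian directions, and it would
be interesting to treat Pauli measurements and orthonormal representations of
graphs.

\appendix

\section{Normal forms and the planted measure}\label{app:planted}

We take $\dF=\dR$ until the end of Appendix~\ref{app:main}. Throughout, $n$ is
large and implied constants are absolute. Set
\begin{equation}
  \begin{gathered}
  d=\lceil N\log n\rceil,\quad p=10d^2,\quad\varepsilon=p^{-3},\quad
  \omega=D^{1/4}\le\sqrt n,\quad\Delta=n/\sqrt D,\\
  r=\lceil\Delta^3p^{40}\rceil,\quad s=\lceil\kappa^2\Delta^2p^{20}r\rceil,\quad
  \eta=\kappa\sqrt{r/s}\le p^{-10}/\Delta.
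  \end{gathered}
\end{equation}
For large $C$, Eq.~\eqref{eq:hyp} gives $r+s\le k\le n$, and in particular
$p\le n$. Write $\rho_0=\lambda(\I+\kappa\Xi)$, where $\lambda\le1/n$ is the
smallest eigenvalue and $0\le\Xi\le\I$. The variables are a unit vector
$u\in\dR^D$ and matrices $Z\in\dR^{n\times r}$ and $W\in\dR^{n\times s}$. Put
\begin{equation}
  b=\frac{ZZ^T-r\I}{\sqrt{2r}},\qquad
  c=\eta\,\Xi^{1/2}\frac{WW^T-s\I}{\sqrt{2s}}\Xi^{1/2},\qquad
  q=\sum_ju_jB_j.
\end{equation}
The $n\times k$ matrix
$x=\sqrt\lambda\,[\,Z/\sqrt r,\ \sqrt{\kappa/s}\,\Xi^{1/2}W,\ 0\,]$ satisfies
\begin{equation}
  \rho=xx^T=\rho_0+\lambda\sqrt{2/r}\,(b+c).
  \label{eq:rho}
\end{equation}
We therefore aim to impose $b+c=q$. If $\rho_0=\I/n$, we omit $W$ and $c$, and
only $r\le k$ is needed.

Give $u$ the uniform measure and $Z,W,B$ independent standard Gaussian measures.
On functions, $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to this product
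measure. Polynomials carry two orthogonal gradings. The \emph{degree} is the
Hermite degree in $(Z,W)$ plus twice the spherical-harmonic degree in $u$. The
\emph{order} is the Hermite degree in $B$, and $\mathsf O$ is the operator that
measures it. If $v_\ell$ is the part of $v$ of degree $\ell$, the \emph{weighted
norm} is given by $\norm{v}_\omega^2=\sum_\ell\omega^\ell\norm{v_\ell}^2$. An
index $a$ refers to an orthonormal basis $(e_a)$ of $\cE$.

\subsection{Harmonic polynomials}

Call $h$ \emph{harmonic} if $\sum_l\partial_{Z_{il}}\partial_{Z_{jl}}h=0$ for all
$i,j$. This property is preserved under $h(Z)\mapsto h(gZ)$ for any matrix $g$.
Let $b_a^+$ be the part of multiplication by $b_a$ that raises the degree by two.
The Bargmann transform $f\mapsto\E f(z+Z)$ sends Hermite polynomials to monomials
and fixes harmonic polynomials. It turns $b^+$ into multiplication by
$zz^T/\sqrt{2r}$, and the adjoint of $b^+$ into
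$\partial_z\partial_z^T/\sqrt{2r}$. In particular, the harmonic polynomials are
the orthogonal complement of the ranges of the $b_a^+$.

We use two classical identities for the oscillator representation \cite{KV}. For
$t,t'\in\cE$, put $\tau=\sqrt{2/r}\,t$, $\tau'=\sqrt{2/r}\,t'$,
$g=(\I-\tau)^{-1}$, and $K(\tau)=\frac r2\sum_{j\ge3}\Tr(\tau^j)/j$. For harmonic
$h,h'$, as formal power series,
\begin{align}
  e^{\ip tb-\abs t^2/2}\,h&=e^{\ip{tg}{b^+}}\,e^{K(\tau)}\,h(gZ),
  \label{eq:osc1}\\
  \big\langle e^{\ip{t'}{b^+}}h',\,e^{\ip t{b^+}}h\big\rangle
  &=\det(\I-\tau'\tau)^{-r/2}\,
  \big\langle h',\,h\big((\I-\tau'\tau)^{-1}Z\big)\big\rangle.
  \label{eq:osc2}
\end{align}
To verify them, let $y-z$ have independent centered Gaussian columns with
covariance $\sigma$. Completing the square gives
\begin{equation*}
  \E\big[e^{\Tr(y^T\tau y)/2}h(y)\big]=\det(\I-\sigma\tau)^{-r/2}\,
  e^{\Tr[z^T\tau(\I-\sigma\tau)^{-1}z]/2}\,h\big((\I-\sigma\tau)^{-1}z\big),
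\end{equation*}
because convolution with such a Gaussian does not change $h$. The case
$\sigma=\I$ gives Eq.~\eqref{eq:osc1}. The case $\sigma=\tau'$ describes the
adjoint of $e^{\ip{t'}{b^+}}$, and pairing with $h'$ removes the exponential
factor. This gives Eq.~\eqref{eq:osc2}.

\begin{lemma}\label{lem:iso}
  Let $j\le p$, and let $w=(w_{a_1\dots a_j})$ be a symmetric tensor of harmonic
  polynomials of degree at most $2N$ in $Z$. Put
  $b^+[w]=\sum b^+_{a_1}\cdots b^+_{a_j}w_{a_1\dots a_j}$. These vectors are
  orthogonal for different $j$, and
  $\big|\norm{b^+[w]}^2-j!\norm w^2\big|\le\varepsilon\,j!\norm w^2$.
\end{lemma}

\begin{proof}
  Each term on the right of Eq.~\eqref{eq:osc2} has equal degree in $t$ and $t'$,
  and it vanishes if $h,h'$ are homogeneous of different degrees. This proves
  orthogonality, and we may assume that both have degree $\ell$.

  The part of bidegree $(j,j)$ is a nonnegative combination of contractions of
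  $t'^{\otimes j}\otimes h'$ with $t^{\otimes j}\otimes h$. Since $\tau'$ and
  $\tau$ alternate, every contraction pairs each index of the first tensor with
  an index of the second. It is thus a permutation of tensor factors and has norm
  at most one. The coefficients sum to the coefficient of $y^j$ in
  $(1-2y/r)^{-r/2-\ell}$, which is
  \begin{equation*}
    \frac1{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2(\ell+i)}r\Big)
    \le\frac{1+\varepsilon}{j!}.
  \end{equation*}
  The identity contraction $\ip{t'}t^j\ip{h'}h$ alone has coefficient $1/j!$. The
  left side of Eq.~\eqref{eq:osc2} contributes $1/j!^2$ times the Gram form of
  $b^+[\,\cdot\,]$, and the claim follows by polarization.
\end{proof}

Consequently, every polynomial in $Z$ of degree at most $2N$ is uniquely a
polynomial in $b$ with harmonic coefficients, all terms having degree at most
$2N$. Existence follows by induction on the degree, and uniqueness follows by
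applying Lemma~\ref{lem:iso} to the leading part.

A \emph{normal form} is a polynomial in $(u,Z,W,B)$ that is harmonic in $Z$. For
$\deg f\le2N$, let $\NF f$ be obtained from the above expansion by substituting
$q-c$ for $b$. This does not increase the degree, and it raises the order by at
most $N$. Moreover,
\begin{equation}
  \NF[(b+c-q)_af']=0\ \text{ if }\deg f'\le2N-2,\qquad
  f-\NF f=\sum_a(b+c-q)_af_a\ \text{ with }\deg f_a\le\deg f-2.
  \label{eq:NF}
\end{equation}

\subsection{The planted inner product}

In the \emph{planted measure}, $(u,Z,W)$ keeps its distribution, and $B$ is
Gaussian conditioned on $q=b+c$. We use the subscript $\pl$ for this measure. Let
$\cV_\ell$ be the space of normal forms of degree at most $\ell$ and order at
most $p$.

\begin{lemma}\label{lem:S}
  There are operators $S$ and $Q=Q^\dagger$ on normal forms such that
  \begin{equation}
    \ip v{v'}_\pl=\ip{Sv}{(1+Q)Sv'}\qquad\text{for }v,v'\in\cV_{2N}.
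  \end{equation}
  The operator $Q$ preserves the order, vanishes at order zero, and has norm at
  most $\varepsilon$. The operator $S-1$ strictly lowers the order. For
  $\theta\in\{p^{-4},1,p^4\}$, the conjugate
  $S_\theta=\theta^{-\mathsf O}S\theta^{\mathsf O}$ satisfies
  \begin{equation}
    \norm{(S_\theta-1)v}_\omega\le\varepsilon\norm v_\omega
    \qquad\text{for }v\in\cV_{2N}.
    \label{eq:small}
  \end{equation}
\end{lemma}

\begin{proof}
  For fixed $u$, the matrix $q$ is standard Gaussian and independent of the
  remaining components of $B$. The derivative with respect to $q_a$ is
  $\alpha_a=\sum_ju_j\,\partial/\partial B_{j,a}$. We have
  $q_a=\alpha_a+\alpha_a^\dagger$ and
  $[\alpha_a,\alpha_{a'}^\dagger]=\delta_{aa'}$. The matrix
  $\alpha=\sum_ae_a\alpha_a$ has commuting entries, and power series in $\alpha$
  terminate on polynomials. Let $\Gamma$ denote integration over $q$, so that
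  $\Gamma\alpha_a^\dagger=0$.

  For a polynomial $f$ of one standard Gaussian variable,
  $\E[e^{y\partial-\partial^2/2}f]=f(y)$. Substituting $q=b+c$ in $v$ therefore
  gives $v^\sharp=\Gamma e^{\ip{b+c}\alpha-\Tr(\alpha^2)/2}v$, and
  $\ip v{v'}_\pl=\ip{v^\sharp}{v'^\sharp}$.

  Apply Eq.~\eqref{eq:osc1} with $t=\alpha$. Put $\beta=\alpha g-\alpha$ and
  $T=\Gamma e^{\ip\alpha{b^+}}$, and let $G$ be the map $h(Z)\mapsto h(gZ)$. Then
  $v^\sharp=Te^{\ip\beta{b^+}}e^{K(\tau)}Ge^{\ip c\alpha}v$. The commutation
  relation gives $T\alpha_a^\dagger=Tb_a^+$, and all $\alpha_a^\dagger$ and
  $b_a^+$ commute with each other. Hence $v^\sharp=TSv$ with
  \begin{equation}
    S=\Big(\sum_j\frac1{j!}\sum_{a_1,\dots,a_j}
    \alpha_{a_1}^\dagger\cdots\alpha_{a_j}^\dagger\,
    \beta_{a_1}\cdots\beta_{a_j}\Big)\,e^{K(\tau)}\,G\,e^{\ip c\alpha}.
    \label{eq:S}
  \end{equation}
  This operator preserves normal forms and the degree in $Z$. Each $\beta_a$
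  lowers the order by at least two, so $S-1$ strictly lowers the order.

  We next bound $T$. For a normal form $v$ of order at most $p$ and degree at
  most $2N$ in $Z$, we have $Tv=\sum_jb^+[w^{(j)}]/j!$, where
  $w^{(j)}=(\Gamma\alpha_{a_1}\cdots\alpha_{a_j}v)$. The Hermite expansion in $q$
  gives $\sum_j\norm{w^{(j)}}^2/j!=\norm v^2$. By Lemma~\ref{lem:iso}, the form
  $\ip{Tv}{Tv'}-\ip v{v'}$ defines an operator $Q$ of norm at most $\varepsilon$.
  The $j$th term of $T$ lowers the order by exactly $j$, and different terms have
  orthogonal ranges. Thus $Q$ preserves the order. It vanishes at order zero,
  where $Tv=v$.

  It remains to prove Eq.~\eqref{eq:small}. A nonzero term of Eq.~\eqref{eq:S}
  contains at most $p$ factors $\alpha$, at most $p/2$ factors $\alpha^\dagger$,
  and at most $p$ factors $c$. All intermediate vectors thus have degree at most
  $L=6p$ and order at most $p$. We bound the elementary factors on this range.

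  (a) Split multiplication by $u_i$ into raising and lowering parts $u_i^\pm$. On
  spherical harmonics of degree $j$ one has $u_i^-=\partial_i/(D+2j-2)$, so
  $\sum_iu_i^+u_i^-\le j/D$. The map $(f_i)\mapsto\sum_iu_if_i$ therefore has a
  raising part of norm at most $\sqrt{L/D}$. Its lowering part has norm at most
  one, because $\abs u=1$. Its weighted norm is at most
  $\omega\sqrt{L/D}+1/\omega\le2\sqrt L/\omega$. The map $f\mapsto(u_if)_i$ has
  weighted norm at most $2\omega$.

  (b) The gradient in $B$ and its adjoint have norm at most $\sqrt p$.
  Conjugation multiplies $\alpha$ by $\theta$ and $\alpha^\dagger$ by $1/\theta$.
  Including these factors, the maps $f\mapsto(\alpha_af)_a$ and
  $(f_a)\mapsto\sum_a\alpha_a^\dagger f_a$ have weighted norms at most
  $5p^5/\omega$ and $2p^5\omega$, respectively.

  (c) Contracting one pair of indices in $\dR^n$ has norm $\sqrt n$. Put
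  \begin{equation*}
    \zeta=\sqrt{2n/r}\cdot5p^5/\omega=5p^5\sqrt{2\Delta/r}=O(p^{-15}).
  \end{equation*}
  In the weighted norm, $\tau$ acting on one tensor factor $\dR^n$ is bounded by
  $\zeta$, and $\Tr(\tau^j)$ is bounded by $\zeta^j$. The map
  $f\mapsto(\beta_af)_a$ is bounded by $10p^5\zeta/\omega$.

  (d) The map $(f_a)\mapsto\sum_ac_af_a$ has a raising, a degree-preserving, and
  a lowering part. For a unit vector $t\in\cE$, the raising part of $\ip tc/\eta$
  creates two bosons in the state $\Xi^{1/2}t\,\Xi^{1/2}\otimes\I/\sqrt{2s}$. This
  state depends contractively on $t$, so the raising part of the map has norm at
  most $\eta L$. The lowering part is a sum of at most $n^2$ terms of norm at most
  $\eta L$ on orthogonal inputs, so its norm is at most $\eta nL$. The remaining
  part is $\eta\sqrt{2/s}$ times a sum of at most $L$ single contractions. As
  $\omega\le\sqrt n$, the total weighted norm is at most $4\eta nL/\omega$.

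  By (b)--(d), the four factors in Eq.~\eqref{eq:S}, from left to right, differ
  from the identity in the weighted norm by
  \begin{equation*}
    O(p^{10}\zeta)=O(p^{-5}),\qquad O(r\zeta^3)=O(p^{-5}),\qquad
    O(L\zeta)=O(p^{-14}),\qquad O(\eta p^6\Delta)=O(p^{-4}).
  \end{equation*}
  Since $p\to\infty$, their product differs from the identity by at most
  $\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Pi_\ell$ be the orthogonal projector onto $\cV_\ell$, where $\ell\le2N$. By
Eq.~\eqref{eq:small}, $\Pi_\ell S_\theta$ is invertible on $\cV_\ell$. Its inverse
has weighted norm at most two and does not raise the order. It follows that
\begin{equation}
  n^{-O(N)}\norm v\le\norm v_\pl\le2\norm v_\omega\le n^{O(N)}\norm v
  \qquad\text{for }v\in\cV_{2N}.
  \label{eq:crude}
\end{equation}
The operator $U_\theta=S_\theta(\Pi_\ell S_\theta)^{-1}$ is close to the identity
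even without weights:
\begin{equation}
  \norm{U_\theta y-y}\le2\varepsilon\norm y\qquad\text{for }y\in\cV_\ell.
  \label{eq:U}
\end{equation}
Indeed, $U_\theta y-y=(1-\Pi_\ell)(S_\theta-1)(\Pi_\ell S_\theta)^{-1}y$ has
weighted norm at most $2\varepsilon\norm y_\omega$, and all its components carry
larger weights than those of $y$.

Gaussian hypercontractivity states that
$\norm f_{L^e}\le(e-1)^{j/2}\norm f_{L^2}$ for exponents $e\ge2$ and polynomials
of degree at most $j$ \cite{Janson}. With H\"older's inequality for the exponents
$2p+2$ and $2+2/p$, it gives
\begin{equation}
  \norm{ff'}\le3(3p)^{j/2}\norm f\norm{f'}
  \label{eq:hyper}
\end{equation}
for polynomials $f,f'$ in $B$ of orders at most $j$ and $p$. The polynomials in
$(u,Z,W)$ of degree at most $2N$ form a space of dimension $n^{O(N)}$. They
satisfy $\norm{ff'}\le n^{O(N)}\norm f\norm{f'}$. This follows from
hypercontractivity in $(Z,W)$ and from the fact that, on the sphere, the supremum
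norm exceeds the $L^2$ norm by at most the square root of the dimension of the
polynomial space.

\subsection{The functional}

Let $(H_\iota)$ be the orthonormal Hermite basis in $B$. For a polynomial
$f(u,Z,W)$ of degree at most $2N$ and a fixed $B$, define
\begin{equation}
  \Lambda_B(f)=\sum_{\deg H_\iota\le d}\E_\pl[fH_\iota]\,H_\iota(B),\qquad
  \pE_Bf=\Lambda_B\big((\NF f)(\,\cdot\,,B)\big).
\end{equation}
The first functional is the pseudo-calibration of Ref.~\cite{BHK}. The second is
a polynomial in $B$ of order at most $d+N\le2d$, and by Eq.~\eqref{eq:NF} it
obeys $b+c=q$ exactly. Also $\pE_Bf^2=\pE_B(\NF f)^2$ for $\deg f\le N$. It
therefore suffices to prove positivity on normal forms.

\begin{lemma}\label{lem:cal}
  Let $v,v'$ be normal forms whose degrees sum to at most $2N$ and whose orders
  are at most $4d^2+d$. Then
  \begin{equation}
    \big|\E_B\pE_B(vv')-\ip v{v'}_\pl\big|\le n^{O(N)}p^{-3d}\norm v\norm{v'}.
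  \end{equation}
\end{lemma}

\begin{proof}
  Let $F=\NF(vv')\in\cV_{2N}$, and let $F_j$ be its part of order $j$. By the
  definitions, $\E_B\pE_B(vv')=\sum_{j\le d}\E_\pl F_j$, whereas
  $\ip v{v'}_\pl=\sum_j\E_\pl F_j$. Lemma~\ref{lem:S} gives
  \begin{equation*}
    \abs{\E_\pl F_j}=\abs{\ip1{SF_j}}=p^{-4j}\abs{\ip1{S_{p^4}F_j}}
    \le n^{O(N)}p^{-4j}\norm{F_j}.
  \end{equation*}
  Expand $v$ and $v'$ in an orthonormal basis $(w_i)$ of normal forms of order
  zero and pure degree. By Eq.~\eqref{eq:crude},
  $\norm{\NF(w_iw_l)}\le n^{O(N)}\norm{w_iw_l}_\pl=n^{O(N)}\norm{w_iw_l}
  \le n^{O(N)}$. Each coefficient of $F$ is thus a sum of $n^{O(N)}$ products
  $v_i(B)v'_l(B)f(B)$, where $f$ has order at most $N$ and norm $n^{O(N)}$. Pair
  such a product with a unit vector $h(B)$ of order $j$. The result is at most
  $\norm{hv_i}\norm{fv'_l}$, so Eq.~\eqref{eq:hyper} yields
  $\norm{F_j}\le n^{O(N)}(3p)^{j/2}\norm v\norm{v'}$. Summing over $j>d$ proves
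  the claim.
\end{proof}

\subsection{A triangular change of basis}

Let $M(B)$ be the matrix $\pE_B(w_iw_l)$ on the basis vectors of degree at most
$N$. Let $w$ be such a basis vector, of degree $\ell$. Write $\Pi=\Pi_{\ell-1}$
and $U=S(\Pi S)^{-1}$, and put
\begin{equation}
  v_w=w-(\Pi S)^{-1}\big[U^\dagger(1+Q)U\big]^{-1}U^\dagger(1+Q)w,
\end{equation}
with $v_w=w$ if $\ell=0$. Since $Sw=w$, we have $U^\dagger(1+Q)Sv_w=0$. Hence
$v_w$ is orthogonal to $\cV_{\ell-1}$ in the planted inner product.

For $\theta=p^4$, conjugation by $\theta^{\mathsf O}$ turns $U$ into
$U_{1/\theta}$ and $U^\dagger$ into $U_\theta^\dagger$, and it fixes $Q$ and $w$.
By Eq.~\eqref{eq:U}, the conjugate of the bracket is $1+O(\varepsilon)$.
Therefore
\begin{equation}
  \norm{p^{4\mathsf O}v_w}\le n^{O(N)}.
  \label{eq:decay}
\end{equation}
Define $Rw$ as the part of $v_w$ of order at most $d$. Then $R(B)$ is a
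triangular matrix with unit diagonal. By Eqs.~\eqref{eq:hyper} and
\eqref{eq:decay}, multiplication by $R$ has norm $n^{O(N)}$ on vectors of order at
most $p$. By Eqs.~\eqref{eq:crude} and \eqref{eq:decay},
$\abs{\ip{Rw}{v}_\pl}\le n^{O(N)}p^{-3d}\norm v$ for $v\in\cV_{\ell-1}$.

This approximate orthogonality survives multiplication by polynomials in $B$. To
see it, let $z_w=\Pi MRw$, which has order at most $3d$. Lemma~\ref{lem:cal}
gives
\begin{equation*}
  \norm{z_w}^2=\E_B\pE_B(z_w\cdot Rw)\le n^{O(N)}p^{-3d}\norm{z_w}.
\end{equation*}
Now let $f=\sum_wf_w(B)w$ have pure degree $\ell$ and order at most $4d^2$. Then
$\Pi MRf=\sum_wf_wz_w$ has norm at most $n^{O(N)}(3p)^{3d/2}p^{-3d}\norm f$ by
Eq.~\eqref{eq:hyper}. A second use of Lemma~\ref{lem:cal} shows that
\begin{equation}
  \abs{\ip{Rf}v_\pl}\le n^{O(N)}p^{-d}\norm f\norm v
  \label{eq:module}
\end{equation}
for all $v\in\cV_{\ell-1}$ of order at most $4d^2+d$. Since $d\ge N\log n$ and
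$p\to\infty$, every factor of the form $n^{O(N)}p^{-d}$ is eventually smaller
than $\varepsilon^2$.

\subsection{Positivity}

For the same $f$, put $v_*=f-(\Pi S)^{-1}\Pi Sf$. Then $\Pi Sv_*=0$ and
$\norm{v_*}_\omega\le2\norm f_\omega$. The vector $Sv_*-f=(1-\Pi)(S-1)v_*$ has only
components of degree at least $\ell$, so $\norm{Sv_*-f}\le2\varepsilon\norm f$.

The difference $v=Rf-v_*$ lies in $\cV_{\ell-1}$, has order at most $4d^2+d$, and
has norm at most $n^{O(N)}\norm f$. By Eq.~\eqref{eq:U}, $Sv$ is within
$2\varepsilon\norm{Sv}$ of $\cV_{\ell-1}$, which is orthogonal to $Sv_*$. Together
with Eq.~\eqref{eq:module}, this gives
\begin{equation*}
  (1-\varepsilon)\norm{Sv}^2\le\ip{Rf}v_\pl-\ip{v_*}v_\pl
  \le\varepsilon^2\norm f^2+O(\varepsilon)\norm f\norm{Sv}.
\end{equation*}
Hence $\norm{Sv}=O(\varepsilon)\norm f$ and $\norm{SRf-f}=O(\varepsilon)\norm f$.

Summing over $\ell$, we get $\norm{SRf-f}=O(\varepsilon\sqrt N)\norm f$ for every
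$f\in\cV_N$ of order at most $4d^2$. Put $Y(B)=R^TMR-\I$. Lemmas~\ref{lem:S} and
\ref{lem:cal} now imply $\abs{\ip f{Yf}}\le\norm f^2/p$ for all these $f$. In
other words, the compression $\hat Y$ of multiplication by $Y$ to orders at most
$4d^2$ has norm at most $1/p$.

The entries of $Y$ have order at most $4d$, so $Y^dw=\hat Y^dw$ for each basis
vector $w$. Consequently,
\begin{equation}
  \Pr\big[\norm{Y(B)}_\infty\ge\tfrac12\big]\le4^d\,\E_B\Tr Y^{2d}
  =4^d\sum_w\norm{\hat Y^dw}^2\le n^{O(N)}(2/p)^{2d}=o(1).
\end{equation}
As $R(B)$ is invertible, $M(B)>0$ with high probability. On this event, $\pE_B$
is a pseudo-expectation of degree $2N$, and $\pE_B1\ge1/2$ because $R1=1$.

\subsection{The objective value and the complex case}

Put $\xi_0=\Tr(X\rho_0)$. By Eq.~\eqref{eq:rho}, the normal form of
$(\Tr\rho)^{N-1}\Tr(X\rho)$ is
\begin{equation*}
  F=(1+\ip{t_1}q)^{N-1}(\xi_0+\ip{t_2}q),\qquad\abs{t_i}\le\sqrt{2/(nr)}.
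\end{equation*}
By item (b) in the proof of Lemma~\ref{lem:S}, multiplication by $\ip{t_i}q$ has
weighted norm $O(p^5/\sqrt r)$. Hence $\norm{F-\xi_0}_\omega\le\varepsilon$. For
$h(B)=\pE_B(F-\xi_0)$, Lemma~\ref{lem:cal} and Eq.~\eqref{eq:crude} give
$\norm h^2=\E_B\pE_B[h\,(F-\xi_0)]=O(\varepsilon)\norm h$. Thus
$\abs h\le\sqrt\varepsilon$ with high probability. The same holds with $X=\I$.

So the denominator in Eq.~\eqref{eq:Phi} is positive, and $\Phi$ has the value
$\xi_0+O(\sqrt\varepsilon)$. If $A$ is orthogonal to $\rho_0$ and to all $B_j$,
then $\Tr(A\rho)$ is a multiple of $\ip A{b+c-q}$. Hence $\Phi$ satisfies
Eq.~\eqref{eq:level}. This proves the theorem for $\dF=\dR$.

For $\dF=\dC$, let $V=[\,\I,\ \mathrm i\I\,]$ and $\pi(\sigma)=V\sigma V^\dagger$
for real symmetric $2n\times2n$ matrices $\sigma$. The adjoint $\pi^\dagger$ is
the usual real representation of Hermitian matrices, and $\pi\pi^\dagger=2$. Hence
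$\pi$ maps Gaussian matrices to multiples of Gaussian matrices. Apply the real
case to $\pi^\dagger(\rho_0)/2$ and $\pi^\dagger(X)$, which have the same
condition number and operator norm as $\rho_0$ and $X$. Using $Vx$ in
Eq.~\eqref{eq:Phi} gives the required state. Constant factors are absorbed by
increasing $C$.\qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

The upper bound on $k_N$ is Theorem~\ref{thm:main}, or it is trivial if it exceeds
$n$. For the rest of the proof, replace the $B_j$ by their traceless parts, and
let $(e_a)$ be an orthonormal basis of $\cE_0$. Put $m=\nu-1-D$.

For $k<n$, the states of rank at most $k$ form a semialgebraic set of dimension at
most $\nu-1-(1-k/n)^2\nu$. Containing a given one of them is a condition of
codimension $m$ on $\cL$. So almost surely none lies in $\cL$ when
$D<(1-k/n)^2\nu$. This proves the first claim.

We use two standard inequalities for matrices of size at most $h$
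\cite{Tropp1,Tropp2}. For fixed $M_i$ and independent signs or standard Gaussians
$g_i$, and for independent centered self-adjoint $Y_i$,
\begin{align}
  \E\Big\|\sum_ig_iM_i\Big\|_\infty&\lesssim\sqrt{\log2h}\,
  \max\Big\{\Big\|\sum_iM_iM_i^\dagger\Big\|_\infty,
  \Big\|\sum_iM_i^\dagger M_i\Big\|_\infty\Big\}^{1/2},\label{eq:nck}\\
  \E\Big\|\sum_iY_i\Big\|_\infty&\lesssim
  \sqrt{\log2h}\,\Big\|\sum_i\E Y_i^2\Big\|_\infty^{1/2}
  +\log(2h)\big(\E\max_i\norm{Y_i}_\infty^2\big)^{1/2}.\label{eq:ros}
\end{align}
We also use the usual bounds on Gaussian matrices. All fixed moments of
$\norm{B_j}_\infty/\sqrt n$ and of $\norm{u\mapsto B(u)}/n$ are bounded, and
$\abs{B(u)}\gtrsim n\abs u$ for all $u$ with high probability.

\subsection{A bound on a cubic form}

For a form $f(u)$ of degree three or four, let $\norm f_*=\sup\abs{\pE f}$. The
supremum runs over pseudo-expectations of degree four on $\dR^D$ with $\pE1=1$ and
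$\pE\abs u^4\le1$. We claim that
\begin{equation}
  \E\norm{\Tr B(u)^3}_*\lesssim n^{3/2}D^{3/4}(\log n)^{1/4}.
  \label{eq:cubic}
\end{equation}
The argument adapts the certificate for random tensors of Ref.~\cite{HSS}.

We first decouple. Let $F$ be $j$-linear and let $G_1,\dots,G_j$ be independent
standard Gaussian vectors. The conditional expectation of $F(G_1,\dots,G_j)$ given
$G=\sum_iG_i/\sqrt j$ is $j^{-j/2}$ times the top Hermite component of
$F(G,\dots,G)$. By Jensen's inequality, any seminorm of that component is bounded
in expectation by $j^{j/2}$ times that of $F(G_1,\dots,G_j)$. The lower component
of $\Tr B(u)^3$ is proportional to $\abs u^2\Tr[B(u)\sum_ae_a^2]$. It vanishes,
because $\sum_ae_a^2$ is a multiple of $\I$.

It thus suffices to bound $f=\operatorname{Re}\Tr[B(u)B'(u)B''(u)]$ for
independent copies $B,B',B''$. Write $f=\sum_ju_j\,u^TT_ju$, where
$(T_j)_{il}=\operatorname{Re}\Tr(B_jB'_iB''_l)$. The Cauchy--Schwarz inequality
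for pseudo-expectations gives $\norm f_*^2\le\norm{\sum_j(u^TT_ju)^2}_*$. Given
$B'$ and $B''$, the $T_j$ are independent. The mean of $(u^TT_ju)^2$ is smaller
than $\abs{B'(u)B''(u)}^2$ by a sum of squares. Symmetrization with signs $g_j$
therefore yields
\begin{equation}
  \E\norm f_*^2\le D\,\E\big\|\,\abs{B'(u)B''(u)}^2\big\|_*
  +2\,\E\Big\|\sum_jg_j\,T_j\otimes T_j\Big\|_\infty.
  \label{eq:split}
\end{equation}

Given $B_j$ and $B''$, the matrix $T_j$ is a Gaussian matrix with $D$ rows times a
matrix with $D$ columns. The latter has norm at most
$\norm{B_j}_\infty\norm{u\mapsto B''(u)}$. Hence
$\E\norm{T_j}_\infty^4\lesssim(Dn^3)^2$. By Eq.~\eqref{eq:nck}, the last term of
Eq.~\eqref{eq:split} is $O(n^3D^{3/2}\sqrt{\log n})$.

For the first term, let $E_{il}$ be the matrix units and put
$\Omega=\sum_{i,l}E_{il}\otimes B'_lB'_i$. Summing over the columns $y$ of
$B''(u)$, we have
$\abs{B'(u)B''(u)}^2=\sum_y(u\otimes y)^\dagger\Omega(u\otimes y)$. The seminorm of
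this form is at most $\norm\Omega_\infty\norm{u\mapsto B''(u)}^2$. The mean of
$\Omega$ has norm at most $n$. After decoupling, its centered part becomes a
Gaussian series with coefficients $M_{ia}=\sum_lE_{il}\otimes B'_le_a$. These
satisfy
\begin{equation*}
  \sum_{i,a}M_{ia}M_{ia}^\dagger\le n\,\I\otimes\sum_lB_l'^2,\qquad
  \sum_{i,a}M_{ia}^\dagger M_{ia}\le D\,\big[\Tr(B'_lB'_{l'})\big]_{l,l'}\otimes\I.
\end{equation*}
Both bounds follow by completing $(e_a)$ to an orthonormal basis of the Hermitian
matrices, for which $\sum_ae_aOe_a=\Tr(O)\I$. Equation~\eqref{eq:nck} gives
$\E\norm\Omega_\infty\lesssim n\sqrt{D\log n}$. The first term of
Eq.~\eqref{eq:split} is thus also $O(n^3D^{3/2}\sqrt{\log n})$, which proves
Eq.~\eqref{eq:cubic}.

\subsection{Four copies}

A feasible $\Phi$ at level four defines a functional $\pE$ on forms of bidegree
$(4,4)$ in $(x,\bar x)$, or of degree eight if $\dF=\dR$. Polynomials in
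$\rho=xx^\dagger$ are evaluated by homogenizing with $\Tr\rho$. The
partial-transpose conditions say that $\pE\abs f^2\ge0$ for $f$ of bidegree
$(j,4-j)$. In particular, $\pE$ is a pseudo-expectation of degree four in $\rho$.
By Eq.~\eqref{eq:level}, it is one in the coordinates $u$ of $H=\rho-\I/n=B(u)$.
It is also nonnegative on
\begin{equation}
  \Tr\rho^2-\frac{(\Tr\rho)^2}k=\Big|x^\dagger x-\frac{\abs x^2}k\I\Big|^2,
  \qquad
  \Tr\rho\,\Tr\rho^3-(\Tr\rho^2)^2=\frac12\abs{x\otimes\rho x-\rho x\otimes x}^2.
  \label{eq:sos}
\end{equation}
Put $y=(\pE\abs H^4)^{1/2}\ge\pE\abs H^2$. The two identities give
$1/k\le1/n+y$ and $y^2\le\pE\Tr H^3+y/n$. By Eq.~\eqref{eq:cubic}, Markov's
inequality, and $\abs{B(u)}\gtrsim n\abs u$, with high probability all feasible
points satisfy
\begin{equation*}
  \pE\Tr H^3\lesssim(D/n^2)^{3/4}\sqrt{\log n}\;y^{3/2}.
\end{equation*}
Hence $y\lesssim1/n+(D/n^2)^{3/2}\log n$, which is the lower bound on $k_4$.

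\subsection{Many copies}

Let $1\le k\le\sqrt N/\log n$. The space $\cL^\perp$ has the law of the span of
independent Gaussian matrices $A_1,\dots,A_m\in\cE_0$, where $m\gtrsim n^2$. On
$(\dF^n)^{\otimes N}$, put $Y_i=\sum_{j\ne l}A_i^{(j)}A_i^{(l)}$, with
superscripts labeling the copies. Every $Y_i$ has expectation zero in a feasible
$\Phi$.

For $\dF=\dC$, the mean of $A_i\otimes A_i$ is the swap minus $\I/n$. For
$\dF=\dR$, the swap is averaged with its partial transpose, which has the same
expectation in $\Phi$. On the symmetric subspace, swapping two systems is the same
as swapping their ancillas. On $(\dF^k)^{\otimes N}$, the sum of the swaps over
ordered pairs equals $\sum_{i,l}J_{il}J_{il}^\dagger-Nk$, where
$J_{il}=\sum_jE_{il}^{(j)}$. Since $\sum_iJ_{ii}=N$, this is at least $N^2/k-Nk$.
So $\E Y_i$ has expectation at least $N^2/k-Nk-N^2/n\ge N^2/(2k)$ in $\Phi$.
Feasibility therefore forces
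\begin{equation}
  \Big\|\sum_i(Y_i-\E Y_i)\Big\|_\infty\ge\frac{mN^2}{2k}.
  \label{eq:force}
\end{equation}

Now $Y_i=(\sum_jA_i^{(j)})^2-\sum_j(A_i^2)^{(j)}$ and
$\norm{\sum_a(\sum_je_a^{(j)})^2}_\infty\le N(n+N)$. Wick's formula then gives
$\norm{\E Y_i^2}_\infty\lesssim N^2n^2$. Also
$\norm{Y_i}_\infty\le N^2\norm{A_i}_\infty^2$. By Eq.~\eqref{eq:ros} with
$h=n^N$, the expected left side of Eq.~\eqref{eq:force}, divided by the right
side, is
\begin{equation*}
  O\big(k\sqrt{\log n/N}+Nk\log n/n\big)=o(1).
\end{equation*}
So level $N$ is infeasible with high probability.\qed

\section{Proof of Theorem~\ref{thm:tomo}}\label{app:tomo}

Constants may now depend on $\delta$, $\gamma$, and the eigenvalue ratio. Let
$P_1$ and $P_2=X$ project onto the support and the kernel of $\rho_*$, and write
matrices in the corresponding blocks. We have $\cL=\dR\rho_*+\cK_m$, where $\cK_m$
is a uniformly random subspace of $\cE_0$ of codimension $m$.

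The statistical dimension of a closed convex cone is the expected squared norm of
the projection of a standard Gaussian vector onto it. We use Theorem~I of
Ref.~\cite{ALMT} in the following form. If $m$ exceeds the statistical dimension of
a cone in $\cE_0$ by a fixed positive multiple of $n^2$, then $\cK_m$ meets the
cone only in zero with high probability. If $m$ is smaller by such an amount, the
intersection is nonzero with high probability.

Let $\cC=\{H\in\cE_0\mid H_{22}\ge0\}$. The projection of a Gaussian $G\in\cE$
onto $\cC$ is
\begin{equation}
  H=\begin{bmatrix}G_{11}-t\I&G_{12}\\G_{21}&(G_{22}-t\I)_+\end{bmatrix},
\end{equation}
where the multiplier $t$ is fixed by $\Tr H=0$. By the semicircle law,
$t\sqrt{n/\nu}$ converges in probability to the minimizer $\vartheta$ in the
definition of $\mu(\delta)$, and $\abs H^2/\nu$ converges to $\mu(\delta)$. Since
$\abs H\le\abs G$, the statistical dimension of $\cC$ is $[\mu(\delta)+o(1)]\nu$.
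Every consistent state $\rho$ has $\rho-\rho_*\in\cC\cap\cK_m$, which proves (i).

For (ii), we first find a well-conditioned consistent state. For a small constant
$\epsilon>0$, put $H'=H+\epsilon\sqrt n\,[P_2-(n-k)P_1/k]$. With high probability
$\norm H_\infty=O(\sqrt n)$, and then $H'$ lies in the convex cone
\begin{equation}
  \cC'=\{H\in\cE_0\mid H_{22}\ge\epsilon'\norm H_\infty\I\}
\end{equation}
for a suitable constant $\epsilon'>0$. Moreover,
$\ip G{H'}/\abs{H'}\ge\abs H-O(\epsilon n)$. For small $\epsilon$, the statistical
dimension of $\cC'$ is therefore at least $[\mu(\delta)-\gamma/4]\nu$.

Put $m'=m+\lfloor\gamma\nu/2\rfloor$ and realize $\cK_m$ as $\cK_{m'}+\cG$. Here
$\cG\subset\cE_0$ is an independent uniformly random subspace of dimension
$m'-m$. With high probability, $\cK_{m'}\cap\cC'$ contains a matrix $H''$ with
$\norm{H''}_\infty=1$. The nonzero eigenvalues of $n\rho_*$ lie between two
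positive constants. By a Schur complement, $\rho_0=\rho_*+\epsilon''H''/n$ is then
a state of bounded condition number for a small constant $\epsilon''>0$. It is
independent of $\cG$, and $\Tr(X\rho_0)\ge(1-\delta)\epsilon'\epsilon''$. We
condition on $\rho_0$ from now on.

It remains to fit the subspace of Theorem~\ref{thm:main} into
$\dR\rho_0+\cG\subset\cL$. For Gaussian $B_1,\dots,B_D\in\cE$, we have
\begin{equation*}
  \spn\{\rho_0,B_1,\dots,B_D\}=\dR\rho_0+\cG',\qquad
  \cG'=\spn\{B_j-\Tr(B_j)\rho_0\}\subset\cE_0.
\end{equation*}
The spanning vectors of $\cG'$ are Gaussian. Their covariance is the identity,
except along the unit vector $e$ parallel to $\rho_0-\I/n$, where the variance is
$1+n\abs{\rho_0-\I/n}^2=O(1)$. With high probability, the projection of $e$ onto
$\cG'$ thus has squared length $O(D/n^2)$, while its projection onto $\cG$ has
squared length $\gamma/2+o(1)$. Take $D=\lfloor c_0n^2\rfloor$ with $c_0>0$ so
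small that the first length is the smaller one and $D<\dim\cG$.

The orthogonal maps of $\cE_0$ that fix $e$ preserve the laws of $\cG$ and $\cG'$.
They act transitively on the subspaces of a given dimension onto which $e$ has a
projection of given length. On the above event, we can therefore rotate $\cG$ so
that it contains $\cG'$. A further uniformly random map fixing $e$, applied to both
subspaces, restores both marginal laws. We have thus coupled them so that
$\cG'\subset\cG$ with high probability.

Since $\kappa$ and $n^2/D$ are bounded and $k=\lfloor\delta n\rfloor$,
Eq.~\eqref{eq:hyp} holds for $N=\lfloor n^{1/(2C)}\rfloor$ and large $n$.
Theorem~\ref{thm:main} gives $\xi_N\ge\Tr(X\rho_0)-o(1)$, and the same bound holds
at all lower levels.\qed

\end{document}
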